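# Dynamic Resource Allocation with a Random Horizon: Fundamental Limits and a Second Spectrum of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besbes, Kanoria and Kumar showed that, with a known number $T$ of requests, the regret of dynamic resource allocation ranges from a constant to nearly $\sqrt T$, depending on the request distribution. They left open what is achievable when the number of requests $N\le T$ is random. We study this question for i.i.d. requests, bounded rewards, nonnegative consumption and an independent horizon. All distributions are known, and the benchmarks do not see $N$.

First, we prove a lower bound for all policies. For online matching with $d$ resources, if $T/2\le N\le T$ and $T/d$ exceeds a universal constant, the worst-case regret is $\Omega(\sqrt{dT}\,Q(\sqrt{dT}))$. Here $Q(w)$ is the largest probability that $N$ falls in an interval of length $w$. Second, we give a policy that attains this bound up to a universal constant for online matching, and up to a factor $\log T$ for general allocation problems. If $\mathbb P(N=t)=O(1/T)$ uniformly in $t$, its regret in online matching is $O(d)$ for *every* request distribution and budget. Conversely, for any multisecretary distribution with a gap between positive values, every regret exponent in $[0,1/2]$ occurs under some horizon law. Third, an adaptation of the simulation-based algorithm RAMS attains the same upper bounds with polynomially many scenarios.

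## 1. Introduction

In dynamic resource allocation, requests arrive one at a time and are served irrevocably from a fixed stock. With a known horizon $T$, the achievable regret depends delicately on the request distribution. In the multisecretary problem it is bounded for finitely many types and of order $\log T$ for uniform values. Besbes, Kanoria and Kumar (2022), henceforth BKK, found a whole spectrum beyond these cases. If the density vanishes to order $\beta>0$ at the edges of a gap, the regret at the worst budget is $T^{\beta/(2+2\beta)}$, up to logarithms. They also showed that a gap alone costs only logarithmic factors, and that the simulation-based algorithm RAMS attains these rates.

A retailer, however, seldom knows how many orders will arrive before the next replenishment. For a random horizon, the general guarantees we know of are of square-root order (Bai et al. 2023, Aouad and Ma 2022). BKK close by observing that a direct implementation of RAMS then has linear regret. They ask whether it can be repaired, and which algorithms are near-optimal.

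We address three questions. *(i) How far below $\sqrt T$ can regret be pushed under a given horizon law? (ii) Which parts of the known-horizon spectrum survive? (iii) Can a simulation-based algorithm attain the optimal rate?*

*(i) A driver of regret.* We prove a lower bound in terms of the concentration of the horizon at the scale $\sqrt{dT}$ (Theorem 1). For online matching with $T/2\le N\le T$ and $T/d$ large, it determines the minimax regret up to universal constants. For an arbitrary law on $\{1,\dots,T\}$, it does so up to a factor $O(\log T)$ and an additive $O(d)$ (Corollary 1).

*(ii) The spectrum under a random horizon.* Let $N$ be uniform on the last $\sigma\le T/2$ periods. The worst-budget regret for BKK's distribution with $\beta>0$ becomes
$$\min\{T^{\beta/(2+2\beta)},\,T/\sigma\},$$
up to a logarithm (Corollary 3). When $\sigma$ is proportional to $T$, every multisecretary instance has bounded regret (Corollary 2). Uncertainty can also hurt. If the horizon has two modes, a gap alone can force regret of order $\sqrt T$ on every policy (Proposition 1).

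*(iii) A simulation-based algorithm.* We change RAMS in two ways: rewards are weighted by smoothed survival probabilities, and the scenarios share one budget. With polynomially many scenarios, this algorithm meets our general upper bound (Theorem 4).

### 1.1. Related Literature

For a known horizon, bounded regret with finitely many types is due to Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021). Lueker (1998), Bray (2025) and Jiang et al. (2022) give logarithmic and log-squared bounds under density assumptions. Zhang (2026a) proves that BKK's logarithmic factors for gapped distributions are necessary, and Zhang (2026b) treats continuous consumption under degeneracy. Our general upper bound assumes nothing about densities, minimum probabilities or degeneracy.

The closest work on random horizons is by Bai et al. (2023) and Aouad and Ma (2022). They introduced the fluid benchmark used here; Besbes and Sauré (2014) use a related relaxation. Their relative loss is of order $1/\sqrt{\text{capacity}}$, up to logarithms. We determine when this order can be improved, and by how much. Balseiro et al. (2022) study competitive ratios without a prior on the horizon.

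Several of our tools have precedents.

- Lower bounds that confront a policy with two likely futures go back to Kleinberg (2005), Arlotto and Gurvich (2019) and BKK.
- The case $\sigma=1$ of Proposition 1 is an i.i.d. analogue of the low-before-high example of Arlotto et al. (2026).
- Acting greedily on a fluid value function is due to Bertsimas and Popescu (2003). We sum one-period losses as in Vera et al. (2021).
- We use a leave-one-out argument for leverage scores, as in Cohen et al. (2015).

The main new ingredient is Lemma 4. It shows that slowly falling survival probabilities make the fluid dual curved in the directions in which consumption fluctuates.

**Organization of the paper.** Section 2 gives the model and Section 3 the main lower bounds. Section 4 treats gaps and presents the matching policy. Section 5 adapts RAMS, and Section 6 concludes. Proofs are in the appendix.

## 2. Model

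There are $d$ resources with initial budget $B\in\mathbb R^d_{\ge0}$. Requests $\theta_1,\theta_2,\dots$ are i.i.d. with known distribution $F$. On seeing $\theta_t$, the decision maker picks an action $a_t$ from a finite set $\mathcal A$. It earns $r(\theta_t,a_t)\in[0,1]$ and consumes $c(\theta_t,a_t)\in[0,1]^d$. Total consumption may not exceed $B$. A null action earns and consumes nothing. We write $B_t$ for the budget left at the start of period $t$.

In *network revenue management*, the actions are accept and reject. In *online matching*, a non-null action consumes one unit of one resource. The *multisecretary problem* is online matching with $d=1$, and we identify a request with its reward.

The process stops after $N\in\{1,\dots,T\}$ requests. The horizon $N$ has a known law, is independent of the requests, and is revealed only when the process stops. With $S_t=\mathbb P(N\ge t)$, a possibly randomized online policy $\pi$ earns
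$$V^\pi=\mathbb E\sum_{t\le T}S_t\,r(\theta_t,a_t).$$

A benchmark that sees $N$ cannot in general be approached (Aouad and Ma 2022). Our hindsight benchmark therefore sees all $T$ potential requests, but not $N$:
$$V^{\sf hs}=\mathbb E\max\Big\{\sum_t S_t\,r(\theta_t,a_t):\ \sum_t c(\theta_t,a_t)\le B\Big\}.$$
When $N=T$ surely, this is BKK's benchmark.

The fluid benchmark $V^{\sf fl}$ maximizes $\sum_tS_t\,\mathbb E\,r(\theta_t,a_t)$ over randomized rules $\theta_t\mapsto a_t$, subject to $\sum_t\mathbb E\,c(\theta_t,a_t)\le B$. It is the benchmark in BKK's open question. Since $V^\pi\le V^{\sf hs}\le V^{\sf fl}$,
$$\mathrm{Regret}(\pi):=V^{\sf hs}-V^\pi\ \le\ V^{\sf fl}-V^\pi=:\mathrm{Regret}^{\sf fl}(\pi).$$
Our lower bounds concern the smaller quantity. Our general upper bounds concern the larger one.

## 3. Fundamental Limits under a Random Horizon

### 3.1. An Index for Horizon Distributions

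Suppose $t$ requests are spread evenly over $d$ resources. Demand for each resource fluctuates by about $\sqrt{t/d}$ units, so its stock-out time fluctuates by about $\sqrt{dt}$ periods. We measure the horizon at this resolution.

**Definition 1 (Horizon index).** Fix an integer $m\ge1$ and let $J=\lceil\sqrt{T/m}\,\rceil$. For $j\le J$, define the block $I_j=\{m(j-1)^2+1,\dots,mj^2\}$, its length $w_j=m(2j-1)$, and its mass $q_j=\mathbb P(N\in I_j)$. Set
$$\kappa_m=\max_j w_jq_j,\qquad \bar\kappa_m=m\sum_{j\le J}\max_{i\ge j}q_i .$$

Let $Q(w)=\sup_x\mathbb P(x\le N\le x+w)$ be the concentration function of $N$.

**Lemma 1.**

- (a) Always $\max\{m,\kappa_m/2\}\le\bar\kappa_m\le\kappa_m\log(eT)$.
- (b) If $T\ge m$, then $\bar\kappa_m\le8\sqrt{mT}\,Q(\sqrt{mT})$. If $T<m$, then $\bar\kappa_m=m$.
- (c) If $T\ge8m$ and $N\ge T/2$ surely, then $\kappa_m\ge\max\{m,\tfrac15\sqrt{mT}\,Q(\sqrt{mT})\}$.

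**Example 1 (One window).** Let $N$ be uniform on $\{T-\sigma+1,\dots,T\}$, with $1\le\sigma\le T/2$. For $T\ge8d$, both $\kappa_d$ and $\bar\kappa_d$ are of order $\min\{\sqrt{dT},\,dT/\sigma\}$.

### 3.2. Lower Bounds on Performance

**Theorem 1 (Lower bound for a given horizon law).** There are universal constants $\gamma,C_0>0$ with the following property. Suppose that either

- (a) $T/2\le N\le T$ surely and $T\ge C_0d$, or
- (b) $\kappa_d\ge C_0d$.

Then there is an online matching instance with $d$ resources on which every online policy satisfies
$$\mathrm{Regret}(\pi)\ge\gamma\,\kappa_d .$$

To see why, choose budgets that run out near block $j$. Depending on later demand, the last units of a resource are sold before or after that block, and this changes their weight by $q_j$. We arrange for about $j$ early requests per resource to have weighted rewards between these two outcomes. With constant probability, the policy then makes order $j$ mistakes per resource, each costing order $q_j$.

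The next bound concerns a fixed distribution. Let $F_\beta$ be BKK's bimodal distribution. It is supported on $[0,\frac14]\cup[\frac34,1]$, where its density is proportional to $\mathrm{dist}(x,[\frac14,\frac34])^\beta$.

**Theorem 2 (Lower bound for $F_\beta$).** For each $\beta>0$ there are $\gamma_\beta>0$ and $T_\beta<\infty$ such that the following holds. In the multisecretary problem with values from $F_\beta$, the horizon of Example 1 and $T\ge T_\beta$, there is a budget at which every online policy satisfies
$$\mathrm{Regret}(\pi)\ge\gamma_\beta\min\{T^{\beta/(2+2\beta)},\,T/\sigma\}.$$

For $\sigma=1$ this is BKK's lower bound. It persists up to $\sigma=T^{(2+\beta)/(2+2\beta)}$, and Corollary 3 shows that it persists no further.

## 4. Algorithmic Design for Optimal Performance

### 4.1. Failure of the Known-Horizon Guarantees for Gaps

With a known horizon, BKK's policy has regret $O(\log^2T)$ on $F_0$ and $O(1)$ on finitely many types. No policy extends these guarantees to all horizon laws.

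**Proposition 1 (Gaps force polynomial regret).** Let $0<g_-<g_+\le1$. Suppose that $F$ has positive mass on $(0,g_-]$ and on $[g_+,1]$, and none on $(g_-,g_+)$. There are $\rho\in(0,1)$, $\gamma_F>0$ and $T_F<\infty$ with the following property.

Let $T\ge T_F$ be even and $1\le\sigma\le T/4$. With probability $1-\rho$, let $N$ be uniform on the $\sigma$ periods ending at $T/2$. Otherwise, let it be uniform on the $\sigma$ periods ending at $T$. Then at some budget every online multisecretary policy satisfies
$$\mathrm{Regret}(\pi)\ge\gamma_F\min\{\sqrt T,\,T/\sigma\}.$$

Theorem 3 below and Lemma 1(b) give an upper bound of the same order. Varying $\sigma$ therefore produces every exponent in $[0,1/2]$ for one fixed $F$.

### 4.2. Smoothing the Horizon

Our policy spreads the mass of the horizon evenly within each block, and then acts greedily on the resulting fluid value.

Fix $m$ and let $M=mJ^2\ge T$. Let $s:[0,M]\to[0,1]$ interpolate linearly between the values $s(mj^2)=\mathbb P(N>mj^2)$, $0\le j\le J$. A *plan* assigns a randomized action $a_u(\theta)$ to each real time $u$ and type $\theta$. Define
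$$\Phi_t(b)=\max_{\text{plans}}\Big\{\int_t^M s(u)\,\mathbb E\,r(\theta,a_u(\theta))\,du:\ \int_t^M\mathbb E\,c(\theta,a_u(\theta))\,du\le b\Big\}.$$
Set $\Phi_t(b)=-\infty$ if $b$ has a negative coordinate.

> **Algorithm 1: Smoothed Fluid Greedy (SFG).** In period $t$, observe $\theta_t$ and take any action that maximizes
> $$s(t)\,r(\theta_t,a)+\Phi_t\big(B_t-c(\theta_t,a)\big).$$

#### 4.2.1. Performance Analysis

Call the integer $m\geq1$ *admissible* if $c$ takes at most $m$ distinct nonzero values, or if $m\ge d\log(4T)$. In online matching, $m=d$ is admissible.

**Theorem 3.** For every request distribution, budget, horizon law and admissible $m$,
$$\mathrm{Regret}^{\sf fl}(\mathsf{SFG})\le202\,\bar\kappa_m .$$

*Discussion of Theorem 3.* As the weight $s$ falls to zero, the fluid plan eventually stops serving each type whose consumption has a positive price. A fluctuation in consumption can be absorbed by moving these stopping times. When $s$ falls slowly, the cost of doing so is of second order. The types that create the fluctuations thus also provide the means of absorbing them, which is why no regularity of $F$ is needed.

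Let $R^\star$ be the supremum of $\inf_\pi\mathrm{Regret}(\pi)$ over online matching instances with $d$ resources and the given horizon law.

**Corollary 1 (Minimax regret).** If $T/2\le N\le T$ surely and $T\ge C_0d$, then, with universal constants,
$$R^\star=\Theta\big(\sqrt{dT}\;Q(\sqrt{dT})\big).$$
Under the same conditions, the supremum over all instances of Section 2 is larger by at most a factor $O(\log T)$. For an arbitrary horizon law,
$$\gamma(\kappa_d-C_0d)\le R^\star\le202\,\kappa_d\log(eT).$$
These statements also hold for $\mathrm{Regret}^{\sf fl}$.

**Corollary 2 (Bounded regret for every distribution).** If $\mathbb P(N=t)\le\nu/T$ for all $t$, then $\mathrm{Regret}^{\sf fl}(\mathsf{SFG})\le C\nu m$ for every admissible $m$, where $C$ is universal. This gives $C\nu$ for the multisecretary problem, $C\nu d$ for online matching, and $O(\nu d\log(4T))$ in general.

*Discussion of Corollary 2.* For bounded $\nu$, the rates $\log T$, $\log^2T$ and $T^{\beta/(2+2\beta)}$ of the multisecretary problem all become $O(1)$, even against the fluid benchmark. Uncertainty about the horizon does not raise the reward. It removes almost all of the value of foreseeing the requests.

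**Corollary 3 (A two-parameter spectrum).** In the setting of Theorem 2, for every integer budget some policy satisfies
$$\mathrm{Regret}(\pi)\le C_\beta\min\{T^{\beta/(2+2\beta)}\log T,\ T/\sigma\}.$$
Hence Theorem 2 is tight up to a factor $O(\log T)$, and up to constants when $\sigma\ge T^{(2+\beta)/(2+2\beta)}$.

## 5. A Simulation-Based Algorithm: Pooled RAMS

### 5.1. Algorithmic Description

RAMS estimates the value of a budget by averaging the hindsight values of simulated futures. If each scenario includes its own horizon, this credits the decision maker with knowledge of $N$. We instead simulate scenarios of full length, weight their rewards, and solve them jointly.

> **Algorithm 2: Pooled RAMS.** In period $t$, draw $K$ fresh independent scenarios $(\theta^k_u)_{t<u\le M}$, $1\le k\le K$, from $F$. For $b\ge0$, define
> $$\hat\Phi_t(b)=\frac1K\max\Big\{\sum_{u,k}s\big(u-1+\tfrac kK\big)\,r(\theta^k_u,a^k_u):\ \sum_{u,k}c(\theta^k_u,a^k_u)\le Kb\Big\}.$$
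> Take a feasible action that maximizes $s(t)\,r(\theta_t,a)+\hat\Phi_t(B_t-c(\theta_t,a))$.

### 5.2. Performance Analysis

**Theorem 4.** Under the assumptions of Theorem 3, for a universal constant $C$,
$$\mathrm{Regret}^{\sf fl}(\textsf{Pooled RAMS})\le202\,\bar\kappa_m+C|\mathcal A|\sqrt{\frac{dT^3\log(2KT)}{K}}.$$

*Discussion of Theorem 4.* The second term is $O(1)$ for some $K=\tilde O(|\mathcal A|^2dT^3)$. By Lemma 1(b), the regret is then $O(\sqrt{dT\log(4T)})$ for every horizon law when $m=\lceil d\log(4T)\rceil$. So RAMS can be adapted to have sublinear regret, as BKK asked, and the adaptation attains the rates of Corollaries 1 and 2. We have not optimized $K$. We make no claim about the variant that weights rewards but does not pool budgets.

## 6. Conclusion

Under a random horizon, worst-case regret is governed by how concentrated the horizon is at the scale of demand fluctuations. A diffuse horizon removes the spectrum generated by the request distribution. A bimodal horizon can generate a full spectrum from a single gap. Three questions remain open: whether the factor $\log T$ for general consumption is needed, the exact order for horizons spread over many scales, and the effect of advance signals about the horizon.

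# Appendix

Appendix A proves the lower bounds, and Appendix B proves Theorem 3. Appendix C proves Lemma 1 and the corollaries. Appendix D proves Theorem 4.

## A. Proofs of the Lower Bounds

All three bounds follow from one lemma, proved in Section A.4.

**Lemma 2.** For each $A\ge1$ there are $n_0,\gamma_0>0$ with the following property. Let $v_1,\dots,v_T\in[0,1]$ be independent. Let $n\ge n_0$, $\tau<T$ and $0\le y_-<y_+$. Put $\Delta=y_+-y_-$ and $\mathcal M=[y_-+\Delta/4,\ y_+-\Delta/4]$. Suppose that

1. $\sum_{t\le\tau}\mathbb P(v_t>y_-)\le An^2$;
2. $\sum_{t\le\tau}\mathbb P(v_t\in\mathcal M)\ge n/A$;
3. $\sum_{t>\tau}\mathbb P(v_t\ge y_+)\,\mathbb P(v_t\le y_-)\ge n^2/A$;
4. $\sum_{t>\tau}\mathbb P(y_-<v_t<y_+)\le An$.

Then there is an integer $B$ for which the following holds. Take any rule that selects at most $B$ values, such that its first $\tau$ decisions and $v_1,\dots,v_\tau$ are jointly independent of $(v_t)_{t>\tau}$. In expectation, its total falls short of the sum of the $B$ largest values by at least $\gamma_0n\Delta$.

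### A.1. Proof of Theorem 1

Take $m=d$ and let $j$ maximize $w_jq_j$. In case (a), $dj^2\ge T/2$, and $w_jq_j\ge d$ by Lemma 1(c). In case (b), $2dj\ge w_jq_j\ge C_0d$. For large $C_0$, both cases therefore give $w_jq_j\ge d$ and $j\ge\max\{4,n_0\}$, where $n_0$ corresponds to $A=128$.

Set
$$t_0=d(j-1)^2,\quad y_+=\mathbb P(N>t_0),\quad \Delta=\frac{q_j}2,\quad y_-=y_+-\Delta,\quad \mu=\frac{y_+}{4w_jq_j}.$$
Since $q_j\le y_+$, we have $y_-\ge y_+/2$.

Each request has a positive reward for at most one resource. For each resource $k$, that reward equals $1$ with probability $1/(4d)$. It also has a continuous part with density $\mu/x$ on $[y_-,1]$, whose mass is
$$\mu\log(1/y_-)\le\frac{y_+\log(2/y_+)}{4d}\le\frac1{4d}.$$
With the remaining probability, all rewards are zero.

Fix $k$, and let $v_t$ be $S_t$ times the reward of request $t$ for resource $k$. The continuous part of $v_t$ has density $\mu/x$ on $[S_ty_-,S_t]$. For $t\le t_0$ we have $S_t\ge y_+$, so this range contains $[y_-,y_+]$. For $t>dj^2$ we have $v_t\le y_-$.

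Apply Lemma 2 with $n=j$ and $\tau=\lfloor t_0/2\rfloor$. Both $\tau$ and $t_0-\tau$ are at least $dj^2/4$, and $dj\le w_j\le2dj$. The four sums are bounded as follows.

1. The first is at most $\tau/(2d)\le j^2$.
2. The second is at least $\tau\mu\Delta/(2y_+)=\tau/(16w_j)\ge j/128$.
3. The third is at least $(t_0-\tau)\cdot\frac1{4d}\cdot\frac12\ge j^2/32$.
4. In the fourth, the atom contributes only for $t\in I_j$, for a total of at most $w_j/(4d)\le j/2$. The continuous part contributes at most $dj^2\mu\Delta/y_-\le j/4$.

Give each resource the budget from Lemma 2. The hindsight value and the policy's reward both split into sums over resources. Hence the regret is at least $d\gamma_0j\Delta\ge\gamma_0w_jq_j/4$. ∎

### A.2. Proof of Theorem 2

Constants here depend on $\beta$. Let
$$\epsilon=\min\{T^{-1/(2+2\beta)},\sqrt T/\sigma\},\qquad x=(\epsilon\sqrt T)^{-1/\beta}.$$
Since $T^{-1/2}\le\epsilon\le T^{-1/(2+2\beta)}$, we have $\epsilon\le x\le1$. Take
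$$v_t=S_t\theta_t,\quad y_-=\tfrac34+\tfrac x{16},\quad\Delta=\tfrac\epsilon{16},\quad n=\sqrt T,\quad\tau=\lfloor T/4\rfloor .$$
Then $y_+\le7/8$, and the density on $[y_-,y_+]$ is of order $x^\beta$. So both $[y_-,y_+]$ and $\mathcal M$ have mass of order $x^\beta\epsilon=T^{-1/2}$.

We have $S_t=1$ for $t\le T-\sigma$, and $T-\sigma\ge T/2$. This gives conditions 1–3 of Lemma 2. These periods contribute $O(\sqrt T)$ to condition 4.

In the last $\sigma$ periods, only values $\theta>3/4$ contribute to condition 4. For each such $\theta$, the numbers $S_t\theta$ are spaced at least $3/(4\sigma)$ apart. At most $1+2\sigma\Delta=O(\sqrt T)$ of them lie in $(y_-,y_+)$. Lemma 2 now gives regret $\Omega(\epsilon\sqrt T)$. ∎

### A.3. Proof of Proposition 1

Constants here depend on $F$. Choose a support point $x\in(0,g_-]$ and put $\rho=2x/(g_-+g_+)<1$. Then $(\rho g_-,\rho g_+)=(x-\delta,x+\delta)$ for some $\delta>0$. Let
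$$\Delta=\tfrac\delta2\min\{1,\sqrt T/\sigma\}.$$
The interval $[x-\delta/2,x+\delta/2]$ has positive mass, so some closed subinterval of length $\Delta/2$ has mass $\Omega(\Delta)$. Take this subinterval as $\mathcal M$. Then $[y_-,y_+]\subset(\rho g_-,\rho g_+)$.

Use $v_t=S_t\theta_t$, $n=\sqrt T$ and $\tau=T/2-\sigma\geq T/4$. Condition 1 is immediate. Condition 2 holds because $S_t=1$ for $t\le\tau$ and $T\Delta=\Omega(\sqrt T)$.

Between the two windows there are at least $T/4$ periods with $S_t=\rho$. In each of them, $v_t$ avoids $(y_-,y_+)$ and falls on either side with constant probability. This gives condition 3.

Within a window, $S_t$ moves in steps of at least $\min\{\rho,1-\rho\}/\sigma$. Only values $\theta>\rho g_-$ contribute to condition 4. Each does so in $O(1+\sigma\Delta)=O(\sqrt T)$ periods. Lemma 2 gives regret $\Omega(\sqrt T\Delta)$. ∎

### A.4. Proof of Lemma 2

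Call the periods $t\le\tau$ *early* and the others *late*. Define the following counts:

- $Z$ is the number of early values in $\mathcal M$, and $X$ is the number of early values above $\mathcal M$.
- $Y$ is the number of late values that are at least $y_+$, and $Y'$ is the number of late values above $y_-$.

Put $W=X+Z/2$ and $B=\lceil\mathbb EW+\mathbb EY\rceil$.

We have $\mathrm{Var}\,W\le An^2$ and $\mathrm{Var}\,Z\le\mathbb EZ$. For $n\ge16A$, Chebyshev's inequality shows that
$$E=\{|W-\mathbb EW|\le2An,\ \ Z\ge n/(2A)\}$$
has probability at least $1/2$.

Both $Y$ and $Y'$ are sums of independent indicators with variance at least $n^2/A$. Also $\mathbb EY'\le\mathbb EY+An$. By the Berry–Esseen theorem, for $n\ge n_0(A)$ each of the events
$$E_+=\{Y\ge\mathbb EY+4An\},\qquad E_-=\{Y'\le\mathbb EY-4An\}$$
has probability at least some $\gamma_1(A)>0$. They are independent of the early values and decisions.

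Condition on early values and decisions for which $E$ holds. Let $R$ be the budget left after period $\tau$.

*Case 1: $B-R\ge W$.* At least $Z/2$ selected early values are at most $y_+-\Delta/4$. Also $R\le\mathbb EY+2An+1$. On $E_+$, at least $n$ late values of size at least $y_+$ are therefore not selected.

*Case 2: $B-R<W$.* At least $Z/2$ early values of size at least $y_-+\Delta/4$ are not selected. Also $R\ge\mathbb EY-2An$. On $E_-$, at least $n$ units are therefore unused or spent on values of size at most $y_-$.

In either case, with conditional probability at least $\gamma_1$, the selection admits at least $n/(4A)$ disjoint exchanges that each gain at least $\Delta/4$. The expected shortfall is at least $\gamma_1n\Delta/(32A)$. ∎

## B. Analysis of the SFG Policy

### B.1. Proof Outline and Preliminaries

We first bound the loss in one period under the smoothed weights $s(t)$, uniformly over the budget. We then transfer the total to the true weights $S_t$.

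If $T<m$, every policy has regret at most $T<\bar\kappa_m$. So assume $T\ge m$, which gives $M\le4T$. For the analysis, run the policy through period $M$, with $S_t=0$ for $t>T$. For real weights $z=(z_t)$, write $V^\pi(z)=\mathbb E\sum_tz_t\,r(\theta_t,a_t)$.

For $y\in\mathbb R$ and $\lambda\in\mathbb R^d_{\ge0}$, let
$$h_\theta(y,\lambda)=\max_a\{y\,r(\theta,a)-\lambda\cdot c(\theta,a)\},\qquad D_t(\lambda)=\int_t^M\mathbb E\,h_\theta(s(u),\lambda)\,du .$$
As a function of $y$, $h_\theta$ is convex, nondecreasing and 1-Lipschitz. It vanishes for $y\le0$, because consumption is nonnegative.

Plans form a weak\* compact convex subset of $L^\infty$, on which the objective and constraints are continuous and linear. So the maximum defining $\Phi_t$ is attained, and $\Phi_t$ is concave, nondecreasing and upper semicontinuous. Conjugate duality gives
$$\Phi_t(b)=\inf_{\lambda\ge0}\{\lambda\cdot b+D_t(\lambda)\}\qquad(b\in\mathbb R^d).\tag{1}$$

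If all coordinates of $b$ are positive, the infimum is attained at some $\lambda$. An optimal plan then uses only maximizers in $h_\theta(s(u),\lambda)$, after a change on a null set. Its total consumption $\bar c$ satisfies $\bar c\le b$ and $\lambda\cdot(b-\bar c)=0$.

If $b_k=0$, we delete resource $k$ and replace every action that would consume it by the null action. This changes neither the feasible choices nor the values at budgets at most $b$. We may therefore assume that budgets are positive in the proofs below.

### B.2. Helper Lemmas

Let $p_t$ be the Lipschitz constant of $s$ on $[t,M]$.

**Lemma 3 (One-period loss).** For admissible $m$, every $1\le t\le M$ and every $b\ge0$,
$$\Phi_{t-1}(b)-\mathbb E\max_a\big\{s(t)r(\theta,a)+\Phi_t(b-c(\theta,a))\big\}\le s(t-1)-s(t)+\frac1M+96\,m\,p_t .$$

Its proof rests on a curvature estimate. Fix $t$ with $z:=s(t)>0$, a positive budget $b$, a minimizer $\lambda$ in (1), and an optimal plan as above. Realize the plan's randomization with one uniform seed, independent of $\theta$.

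For $y\in(0,z]$, let $(r_y,c_y)$ be the reward and consumption of the planned action at the first time $u\ge t$ with $s(u)=y$. For $y\le0$, use the null action. These are random variables, and
$$h_\theta(y,\lambda)=y\,r_y-\lambda\cdot c_y\qquad(y\le z).$$
For $\eta>0$, put $X_\eta=c_{z-\eta U}$, where $U$ is an independent uniform variable on $[0,1]$. For $v\ge-\lambda$, put
$$G(v)=v\cdot b+D_t(\lambda+v)-D_t(\lambda).$$
The function $G$ is convex and nonnegative, with $G(0)=0$.

**Lemma 4 (Curvature).** For all $v\ge-\lambda$ and $\eta>0$,
$$\mathbb E\big[\min\{\eta,|v\cdot X_\eta|\}^2\big]\le6\,p_t\,G(v).$$

**Lemma 5 (Removing the smoothing).** Every policy $\pi$ satisfies
$$\mathrm{Regret}^{\sf fl}(\pi)\le2\big(\Phi_0(B)-V^\pi(s)\big)+6\bar\kappa_m .$$

### B.3. Formal Proof of Theorem 3

On block $j$, the slope of $s$ has magnitude $q_j/w_j$. So $p_t\le\max_{i\ge j}q_i/w_j$ for $t\in I_j$, and hence $m\sum_tp_t\le\bar\kappa_m$.

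Apply Lemma 3 at $b=B_t$, take expectations, and sum over $t$. The values of $\Phi$ telescope, giving
$$\Phi_0(B)-V^{\sf SFG}(s)\le2+96\bar\kappa_m .\tag{2}$$
By Lemma 5, the regret is at most $4+198\bar\kappa_m\le202\bar\kappa_m$. ∎

### B.4. Proofs of the Helper Lemmas

**Proof of Lemma 4.** Write $h_0(y)=h_\theta(y,\lambda)$ and $h_1(y)=h_\theta(y,\lambda+v)$. Define
$$f(y)=h_1(y)-h_0(y),\qquad e(y)=h_1(y)-y\,r_y+(\lambda+v)\cdot c_y\ge0 .$$
Then $v\cdot c_y=e(y)-f(y)$, and both $e$ and $f$ vanish for $y\le0$. Let $I=\int_0^ze(y)\,dy$.

*Step 1: $\mathbb EI\le p_tG(v)$.* We have
$$G(v)=v\cdot(b-\bar c)+\int_t^M\mathbb E\big[h_1(s(u))-h_0(s(u))+v\cdot c(\theta,a_u(\theta))\big]\,du .$$
The first term equals $(\lambda+v)\cdot(b-\bar c)\ge0$. The integrand is nonnegative, because the planned action attains $h_0$. Multiply it by $|s'(u)|/p_t\le1$, and substitute $y=s(u)$ on the pieces where $s$ decreases. Since $s(M)=0$, the result is $\mathbb EI/p_t$.

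*Step 2: $f(\bar y)^2\le2I$ for every $\bar y\in(0,z]$.* Fix $\theta$ and the seed. Each $h_i$ is convex, vanishes at $0$, and has slopes in $[0,1]$. So there are nondecreasing functions $\alpha_i:[0,1]\to[0,\bar y]$ with
$$h_i(y)=\int_0^1(y-\alpha_i(\xi))^+\,d\xi\qquad(0\le y\le\bar y).$$
Here $\alpha_i$ is the generalized inverse of $h_i'$, capped at $\bar y$.

For almost every $y\in(0,\bar y)$, we have $r_y=h_0'(y)$, and $\{\xi:\alpha_0(\xi)<y\}$ equals $[0,r_y]$ up to endpoints. Put $x=\alpha_1(r_y)$. The definition of $h_1(x)$ as a maximum gives
$$(\lambda+v)\cdot c_y\ \ge\ x\,r_y-h_1(x)=\int_0^{r_y}\alpha_1(\xi)\,d\xi .$$
Therefore
$$e(y)\ge\int_0^1\Big[(y-\alpha_1(\xi))^+-(y-\alpha_1(\xi))\,\mathbf 1\{\alpha_0(\xi)<y\}\Big]d\xi .$$
The bracket equals $|y-\alpha_1(\xi)|$ when $y$ lies between $\alpha_0(\xi)$ and $\alpha_1(\xi)$, and is zero outside that interval. Integrating over $y$ and applying the Cauchy–Schwarz inequality,
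$$I\ \ge\ \frac12\int_0^1(\alpha_0-\alpha_1)^2\,d\xi\ \ge\ \frac12\Big(\int_0^1(\alpha_0-\alpha_1)\,d\xi\Big)^2=\frac12f(\bar y)^2 .$$

*Step 3.* For every $y\le z$,
$$\min\{\eta,|v\cdot c_y|\}^2\le2\eta\,e(y)+2f(y)^2\le2\eta\,e(y)+4I .$$
The average of the right side over $y\in[z-\eta,z]$ is at most $6I$. Take expectations and use Step 1. ∎

**Proof of Lemma 3.** Let $\lambda$ attain (1), and write $z=s(t)$ and $p=p_t$. For a consumption vector $c$, define its cost in excess of its price:
$$L(c)=\Phi_t(b)-\Phi_t(b-c)-\lambda\cdot c=\sup_{v\ge-\lambda}\{v\cdot c-G(v)\}\in[0,\infty].$$
The second equality follows from (1). Also by (1),
$$\Phi_{t-1}(b)\le\lambda\cdot b+D_{t-1}(\lambda)\le\Phi_t(b)+\mathbb E\,h_\theta(z,\lambda)+s(t-1)-s(t).$$
So it suffices to prove $\mathbb E\ell\le1/M+96mp$, where
$$\ell=\min_a\big\{h_\theta(z,\lambda)-z\,r(\theta,a)+\lambda\cdot c(\theta,a)+L(c(\theta,a))\big\}.$$
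The null action shows that $0\le\ell\le z\le1$. We may thus assume $z>0$, and hence $p>0$.

We use two facts. First, try the action planned for the lower weight $z-x$. Since $h_\theta$ is 1-Lipschitz and rewards are nonnegative,
$$\ell\le x+L(c_{z-x})\qquad\text{for all }x\ge0 .\tag{3}$$

Second, suppose that $L(c)>\eta>0$ for a fixed vector $c$. Some $v\ge-\lambda$ has $v\cdot c-G(v)>\eta$. Scale $v$ down until $v\cdot c=\eta$. Convexity then gives $G(v)\le\eta$. By Lemma 4, this $v$ satisfies
$$v\cdot c=\eta,\qquad\mathbb E\big[\min\{1,|v\cdot X_\eta|/\eta\}^2\big]\le6p/\eta .\tag{4}$$

*Case (a): there are at most $m$ nonzero consumption vectors $c^i$.* For $0\le x<\ell/2$, inequality (3) gives $L(c_{z-x})>x$. Since $L(0)=0$,
$$\frac\ell2\le\sum_i\int_0^{L(c^i)}\mathbf 1\{c_{z-x}=c^i\}\,dx .$$
For every $0<\eta<L(c^i)$, inequality (4) gives
$$\mathbb E\int_0^\eta\mathbf 1\{c_{z-x}=c^i\}\,dx=\eta\,\mathbb P(X_\eta=c^i)\le6p .$$
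Letting $\eta\uparrow L(c^i)$ and summing over $i$ yields $\mathbb E\ell\le12mp$.

*Case (b): $m\ge d\log(4T)$.* Fix $\eta>0$ and let $k=\lfloor\eta/(12p)\rfloor$. Take independent copies $X^0,\dots,X^k$ of $X_\eta$. Their leverage scores are
$$\zeta_i=\sup_v\frac{(v\cdot X^i)^2}{\sum_{l=0}^k(v\cdot X^l)^2},$$
with $0/0=0$. These are the diagonal entries of an orthogonal projection of rank at most $d$. By symmetry, $\mathbb E\zeta_0\le d/(k+1)\le12dp/\eta$.

Condition on $X^0=c$ with $L(c)>\eta$, and take $v$ from (4). By Markov's inequality, with probability at least $1/2$,
$$\sum_{l=1}^k\min\{1,|v\cdot X^l|/\eta\}^2<1 .$$
On this event no term is truncated. Hence $\sum_{l\ge1}(v\cdot X^l)^2<\eta^2$, and so $\zeta_0>1/2$. It follows that
$$\mathbb P(L(X_\eta)>\eta)\le4\,\mathbb E\zeta_0\le48dp/\eta .$$
By (3), $\ell>2\eta$ implies $L(X_\eta)>\eta$. Thus $\mathbb P(\ell>x)\le96dp/x$ for all $x>0$, and
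$$\mathbb E\ell\le\frac1M+\int_{1/M}^1\frac{96dp}{x}\,dx=\frac1M+96\,dp\log M\le\frac1M+96\,mp .\qquad∎$$

**Proof of Lemma 5.** Let $\lambda$ attain (1) for $\Phi_0(B)$, and put $g(y)=\mathbb E\,h_\theta(y,\lambda)$. Write $s_t=s(t)$. Weak duality gives, for any real weights $z$,
$$V^\pi(z)\le\lambda\cdot B+\sum_tg(z_t),\qquad V^{\sf fl}\le\lambda\cdot B+\sum_tg(S_t).$$
Since $s$ is nonincreasing, $\Phi_0(B)\ge\lambda\cdot B+\sum_tg(s_t)$. By linearity, $V^\pi(S)=2V^\pi(s)-V^\pi(2s-S)$. Combining these,
$$V^{\sf fl}-V^\pi(S)\le2\big(\Phi_0(B)-V^\pi(s)\big)+\sum_t\big[g(S_t)+g(2s_t-S_t)-2g(s_t)\big].$$

The function $g$ is a mixture of the functions $y\mapsto(y-x)^+$ with total mass at most one. So it suffices to bound the last sum for one such function. Its $t$-th term is then $(|S_t-s_t|-|s_t-x|)^+$.

For $t\in I_j$, both $S_t$ and $s_t$ lie in the interval $R_j=[s(mj^2),s(m(j-1)^2)]$, which has length $q_j$. The sum is therefore at most
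$$\sum_jw_j\big(q_j-\mathrm{dist}(x,R_j)\big)^+=\int_0^\infty\sum_jw_j\,\mathbf 1\{\mathrm{dist}(x,R_j)<y<q_j\}\,dy .$$
The $R_j$ have disjoint interiors. So at most three of them are longer than $y$ and meet $(x-y,x+y)$. Since $w_j\le2mj$, the integral is at most
$$6m\int_0^\infty\max\{j:q_j>y\}\,dy=6m\sum_j\max_{i\ge j}q_i=6\bar\kappa_m,$$
where $\max\emptyset=0$. ∎

## C. Proofs of Lemma 1 and the Corollaries

**Proof of Lemma 1.** (a) We have $\bar\kappa_m\ge m\sum_jq_j=m$. Also $\bar\kappa_m\ge mjq_j\ge w_jq_j/2$ for each $j$. Conversely, $\max_{i\ge j}q_i\le\kappa_m/(mj)$, and $\sum_{j\le J}1/j\le\log(eT)$.

(b) If $T<m$, then $J=1$. Otherwise $mJ\le2\sqrt{mT}$, so $w_j\le4\sqrt{mT}$ and $q_j\le4Q(\sqrt{mT})$. Now use $\bar\kappa_m\le mJ\max_jq_j$.

(c) Let $j_1=\lceil\sqrt{T/(2m)}\,\rceil\ge2$. All the mass lies in blocks $j_1,\dots,J$, and $J\le2j_1$. There are at most $j_1+1\le2j_1-1$ such blocks, so one of them has $w_jq_j\ge m$.

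Each of these blocks has length at least $\sqrt{mT/2}$. An interval of length $\sqrt{mT}$ therefore meets at most three of them. Hence $\kappa_m\ge\sqrt{mT/2}\;Q(\sqrt{mT})/3$. ∎

**Proof of Corollary 1.** For online matching, combine Theorem 1, Theorem 3 with $m=d$, and Lemma 1.

For general instances, take $m=\lceil d\log(4T)\rceil$. If $T\ge m$, use Lemma 1(b) and
$$Q(\sqrt{mT})\le\big\lceil\sqrt{m/d}\,\big\rceil\,Q(\sqrt{dT}).$$
If $T<m$, use $\bar\kappa_m=m\le(m/d)\kappa_d$, which follows from Lemma 1(c). ∎

**Proof of Corollary 2.** Necessarily $\nu\ge1$, and $Q(w)\le2w\nu/T$ for $w\ge1$. Lemma 1(b) gives $\bar\kappa_m\le16\nu m$. Apply Theorem 3. ∎

**Proof of Corollary 3.** The bound $O(T/\sigma)$ is Corollary 2 with $\nu=T/\sigma$. For the other bound, we replace the window by deterministic values and follow BKK's known-horizon argument.

*Reduction.* Let $\Psi(k)$ be the fluid value of the last $\sigma$ periods with budget $k$. It is concave, nondecreasing and 1-Lipschitz. By Corollary 2 with horizon bound $\sigma$ and $\nu=1$, a policy that enters the window with $k$ units can earn $\Psi(k)-O(1)$ there.

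Let $H(k)$ be the sum of the $k$ largest values before the window, padded with zeros and linearly interpolated. Condition on these values. Let $\bar k$ be the conditional mean number of units that hindsight uses in the window. By concavity of $H$ and the definition of $\Psi$, the conditional hindsight value is at most
$$H(B-\bar k)+\Psi(\bar k)\le H(B-\lfloor\bar k\rfloor)+\Psi(\lfloor\bar k\rfloor)+1 .$$
Up to $O(1)$, it therefore suffices to bound the regret when $T-\sigma$ i.i.d. values are followed by the deterministic values $\Psi(k)-\Psi(k-1)\in[0,1]$, $k\ge1$.

*One period.* Suppose that $k\ge1$ units remain and that $n\ge1$ random values follow the current value $\theta$. Let $\Lambda$ be the $k$-th largest of all future values, random or deterministic. Relative to hindsight, accepting loses $(\Lambda-\theta)^+$ and rejecting loses $(\theta-\Lambda)^+$. These losses telescope to the regret; this is the compensated coupling of Vera and Banerjee (2021). Take the action with the smaller conditional expected loss.

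Put $\epsilon_n=\sqrt{\log T/n}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2/T^2$ the empirical distribution function of the $n$ values is uniformly within $\epsilon_n$ of $F_\beta$.

Consider two outcomes in this event, with thresholds $\Lambda<\Lambda'$. The first has fewer than $k$ values above $\Lambda$. The second has at least $k$ values at or above $\Lambda'$. The deterministic values are the same in both, so $F_\beta(\Lambda')-F_\beta(\Lambda)\le2\epsilon_n$. On this event, $\Lambda$ thus lies in a fixed interval $[\lambda_-,\lambda_+]\subset[0,1]$ of mass at most $2\epsilon_n$.

If $\theta$ lies outside this interval, one action has no loss on the event. If it lies inside and $\theta\ge3/4$, accepting loses at most $\lambda_+-\theta=O(\epsilon_n^{1/(1+\beta)})$, because $[\theta,\lambda_+]\subset[\frac34,1]$ has mass at most $2\epsilon_n$. If $\theta\le1/4$, the same bound holds for rejecting.

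The expected loss is therefore $O(\epsilon_n^{(2+\beta)/(1+\beta)}+T^{-2})$. Summing over $1\le n\le T$, and adding at most one for $n=0$, gives $O_\beta(T^{\beta/(2+2\beta)}\log T)$. ∎

## D. Proof of Theorem 4

As in Appendix B, assume $T\ge m$, so that $M\le4T$. Fix $t<M$ and $b\ge0$. We first bound $\mathbb E|\hat\Phi_t(b)-\Phi_t(b)|$. At $t=M$ both functions are zero.

The quantity $K\hat\Phi_t(b)$ is the realized hindsight value of $K(M-t)$ i.i.d. requests with budget $Kb$ and nonincreasing weights $z_i=s(t+i/K)$. Let $V$ be the fluid value of this problem. Averaging a plan over intervals of length $1/K$, and conversely using piecewise constant plans, gives
$$K\Phi_t(b)-1\le V\le K\Phi_t(b).$$

If $z_1=0$, then $V=K\hat\Phi_t(b)=0$. Otherwise, $z_i/z_1$ is the survival function of a horizon bounded by $KM$. Apply Theorem 3 and Lemma 1(b) to that horizon with $m'=\lceil d\log(4KM)\rceil$; if $KM<m'$, use the trivial bound $KM$ instead. Since hindsight earns at least as much as any policy,
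$$0\le V-K\,\mathbb E\hat\Phi_t(b)\le C\sqrt{m'KM}.$$

Changing one simulated request changes $K\hat\Phi_t(b)$ by at most one, because that request can be given the null action. The Efron–Stein inequality gives $\mathrm{Var}\,\hat\Phi_t(b)\le M/K$. Hence, for a universal $C'$,
$$\mathbb E|\hat\Phi_t(b)-\Phi_t(b)|\le\epsilon:=C'\sqrt{dT\log(2KT)/K}.$$

The scenarios are independent of $(B_t,\theta_t)$, and at most $|\mathcal A|$ budgets are evaluated in each period. In expectation, the chosen action therefore falls short of the maximum in Lemma 3 by at most $2|\mathcal A|\epsilon$. So (2) holds for Pooled RAMS with an additional term $2M|\mathcal A|\epsilon$. Lemma 5 completes the proof. ∎
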